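# Bounding Low-Quality Deliveries to an Honest Reporter: A Short Proof under Explicit Assumptions, and Counterexamples without Them

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Jurca and Faltings (2007) states that, in any equilibrium of their reputation mechanism, an honest reporter receives low quality at most $k_P$ times. Their argument treats three properties of equilibrium play as given. Assuming these properties, we prove the bound with the same constant, using one deviation and one application of Bayes' rule.

The statement for all equilibria is false. When the client is either normal or committed to honesty, one of the three properties is automatic, but sequential equilibria show that neither of the other two can be dropped. If we drop only the property that complaints become no less likely from one bad delivery to the next, the number of bad deliveries still has mean less than $k_P+1$ and a geometric tail.

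## 1. Introduction

A reputation mechanism can discipline a service provider only if clients complain when they are cheated. In the mechanism of Jurca and Faltings (2007), the provider may refund a failed service. If he delivers it and the client complains, both are fined. A client may accept her fine because the provider will then suspect that she always complains. Theorem 1 of that paper quantifies this effect: such a client should receive low quality at most $k_P$ times, where $k_P$ is logarithmic in the prior probability that she is committed to honesty.

The published proof has three steps. It invokes a learning lemma of Fudenberg and Levine (1989), uses an auxiliary threshold to argue that there is a last bad delivery, and analyzes that delivery to obtain a second threshold. It takes for granted that:

- client types behave differently only when they receive low quality;
- the provider's payoff after a tolerated bad delivery is at most his best complete information payoff;
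- the probability of a complaint does not fall from one bad delivery to the next.

Our first result is a shorter proof from these premises, with the same $k_P$ and for every discount factor. The provider can always stop cheating for good. Comparing his equilibrium play with this option bounds the complaint probability at every bad delivery at once. The auxiliary threshold, the finiteness step and the last-round analysis all disappear, and one line of Bayes' rule replaces the cited lemma.

We do not prove the theorem as printed, for *any* equilibrium, because that statement is false. Our second result gives two counterexamples. In one, only the first premise fails, and the honest client receives low quality infinitely often. In the other, only the third fails, and the number of bad deliveries is finite but unbounded.

Our third result needs only the first two premises. The same deviation bounds an exponential moment of the number of bad deliveries. It also recovers the exact bound in several cases, including $k_P=1$, the case that Jurca and Faltings single out.

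Section 2 reviews related work, and Section 3 describes the model. Section 4 contains the short proof, Section 5 the counterexamples, and Section 6 the moment bound. Sections 7 and 8 discuss the results and conclude.

## 2. Related Work

The model, the constant $k_P$, and the view of a bad delivery as a test of the client come from Jurca and Faltings (2007), who build on their CONFESS mechanism (Jurca & Faltings, 2004). They also compare delivering with refunding, at the last test. We know of no simpler published proof of their theorem and of no published correction.

Commitment types go back to Kreps and Wilson (1982) and Milgrom and Roberts (1982). Fudenberg and Levine (1989) bound the number of times a commitment action can be observed while its predicted probability is below a threshold. Our use of Bayes' rule is their argument. Their lemma does not say that these occasions come first, or that the predicted probabilities increase. This is why the third premise is a real assumption.

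It is known that reputation arguments are fragile when the uninformed player is also long-lived. Schmidt (1993) observes that this player may avoid a best response for fear of a punishment off the equilibrium path. Cripps and Thomas (1997) show that reputation can fail with equally patient players even in sequential equilibrium. Our first counterexample adapts these ideas.

Cripps, Dekel and Pesendorfer (2005) and Atakan and Ekmekci (2012) obtain positive results for equally patient players in particular classes of games. They weigh the cost of resisting a commitment type against the reward from unmasking a normal type, as we do. Their conclusions concern payoffs as the players become patient, whereas ours count deliveries at a fixed discount factor.

## 3. The Setting

A client (she) and a provider (he) play infinitely many rounds, with discount factor $\delta\in(0,1)$. Each round proceeds as follows.

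1. The client plays $out$ or $in$. Playing $out$ gives her $\underline{V_C}=u-p(1+\rho)$, gives him $0$, and ends the round. If she plays $in$, she pays the price $p$.
2. The provider privately chooses his effort. Low effort $e_0$ is free and produces low quality $q_0$. High effort $e_1$ costs $c$ and produces high quality $q_1$ with probability $\alpha\in(0,1)$, and $q_0$ otherwise.
3. He sees the quality and either delivers it or *rolls back*, refunding $p$. Delivered quality is seen by both players. It is worth $u$ to the client if high, and $0$ if low.
4. After a delivery she reports $1$ or $0$. Reporting $0$ costs her $\varepsilon$ and costs him $\bar\varepsilon$.

All parameters are positive, with $u>p$, $\alpha p>c$ and $\alpha(u-p)>\underline{V_C}$. We also take $\bar\varepsilon>p$, since otherwise the formula for $k_P$ is undefined or negative. The *public history* records the client's actions, the rollbacks and the delivered qualities. *Normalized* payoffs are discounted sums multiplied by $1-\delta$.

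The client privately knows her type, which is drawn from a countable set. The *normal* type has the payoffs above. The *commitment* type, with prior probability $\mu_0^*\in(0,1)$, always follows the honest strategy $s_C^*$: play $in$, report $0$ after $q_0$, and report $1$ after $q_1$.

The provider *cooperates* if he plays $e_1$ and delivers exactly when the quality is high. Against $s_C^*$ this earns
$$w=\alpha p-c$$
per round. Jurca and Faltings bound his normalized equilibrium payoff under complete information by
$$
\overline{V_P}=\begin{cases}\alpha u-c-\underline{V_C}&\text{if } p\rho\le u(1-\alpha),\\[2pt] p-\dfrac{c\,(u-p\rho)}{\alpha u}&\text{otherwise.}\end{cases}
$$
Appendix A derives this bound and checks that $\overline{V_P}\ge w$. Put
$$
a=p+\frac{\delta}{1-\delta}\,(\overline{V_P}-w),\qquad b=\bar\varepsilon-p .
$$
Both numbers are positive. The constants of the original theorem are
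$$
\bar\pi=\frac{a}{a+b}=\frac{\delta(\overline{V_P}-\alpha p+c)+(1-\delta)p}{\delta(\overline{V_P}-\alpha p+c)+(1-\delta)\bar\varepsilon},
\qquad
k_P=\left\lfloor\frac{\ln\mu_0^*}{\ln\bar\pi}\right\rfloor .
$$

## 4. Bounding the Number of Low-Quality Deliveries

Fix a Nash equilibrium, possibly mixed. Write $P$ and $E$ for probability and expectation in this equilibrium, and $P^*$ and $E^*$ for the same conditional on the commitment type.

A low-quality delivery is *exposed* if the client reports $0$. It is a *test* if all earlier low-quality deliveries were exposed. If test $j$ occurs, let:

- $\tau_j$ be its round;
- $h_j$ be the public history just before the client's report;
- $\pi_j=P(\text{test } j\text{ is exposed}\mid h_j)$.

We consider only histories $h_j$ of positive probability. Let $N$ be the number of tests. Under $P^*$, this is the total number of low-quality deliveries.

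The three premises can now be stated precisely.

**(A1) Types separate only at tests.** As long as the client has followed $s_C^*$, every type plays $in$ and reports $1$ after high quality. This also holds after deviations by the provider.

**(A2) The continuation payoff is capped.** Given any public history of positive probability that ends in an unexposed test, the provider's expected normalized payoff from the next round on is at most $\overline{V_P}$.

**(A3) Exposure does not become less likely.** Almost surely, $\pi_1\le\pi_2\le\cdots$ along the tests that occur.

In Jurca and Faltings (2007), (A1) corresponds to the discussion preceding Theorem 1, and it is what justifies their lower bound on the value of a rollback. The third step of their proof uses (A2), and the first step asserts (A3). In the basic two-type model, (A2) need not be assumed.

**Proposition 1.** *If the normal and commitment types are the only types, every Nash equilibrium satisfies (A2).*

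The reason is that an unexposed test reveals the normal type, who can still secure $\underline{V_C}$. Appendix A gives the calculation.

The idea behind the theorem is to treat each test as a bet. Relative to cooperating forever, the provider loses $b$ if he is exposed and wins at most $a$ if he is not. The bet is unfavorable when the exposure probability exceeds $\bar\pi$.

**Theorem 1.** *In every Nash equilibrium satisfying (A1)–(A3), the commitment type receives low quality at most $k_P$ times, almost surely.*

**Proof.** Fix $h_j$. Instead of making this delivery, the provider could roll back and cooperate forever. His current effort is sunk, so by (A1) this yields $0$ now and $w$ in each later round.

Compare his equilibrium play with this benchmark. In each later round, up to and including that of an unexposed test, his expected revenue from high quality less his cost of effort is at most $w$. In addition, each exposed test costs him $b$. An unexposed test, together with all rounds after it, gains him at most $a$ over the benchmark, by (A2). Test $i$ therefore contributes at most
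$$(1-\pi_i)a-\pi_i b=a\,(1-\pi_i/\bar\pi)$$
in expectation. Since the deviation is not profitable,
$$
y_j:=E\Big[\sum_{i\ge j}\delta^{\tau_i-\tau_j}\,(1-\pi_i/\bar\pi)\;\Big|\;h_j\Big]\;\ge\;0, \tag{1}
$$
where the sum runs over the tests that occur. If $\pi_j>\bar\pi$, then (A3) makes every term negative. Hence $\pi_j\le\bar\pi$ at every test.

By (A1) and Bayes' rule, the posterior probability of the commitment type after $k$ exposed tests is $\mu_0^*/(\pi_1\cdots\pi_k)$. This is at most $1$, so $\mu_0^*\le\bar\pi^k$, that is, $k\le k_P$. $\square$

For illustration, take the pizza delivery example of Jurca and Faltings: $p=1$, $u=2$, $\rho=0.2$, $c=0.8$, $\alpha=0.99$, $\delta=0.95$ and $\bar\varepsilon=2.5$. The provider risks $b=1.5$ to win at most $a\approx2.572$, so $\bar\pi\approx0.632$. This gives their values $k_P=3$ for $\mu_0^*=0.2$ and $k_P=1$ for $\mu_0^*=0.4$.

## 5. Equilibria that Violate the Bound

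A provider may deliver low quality even when he is sure to be exposed. He does so if a refund would drive the normal client away, or if a complaint leads to a profitable chance to cheat later. Both can happen in equilibrium.

**Proposition 2.** *Let the normal and commitment types be the only types, and let*
$$
p=1,\quad u=2,\quad \rho=0.29,\quad c=0.7,\quad \alpha=\delta=0.9,\quad \varepsilon=0.01,\quad \bar\varepsilon=1.5,\quad \mu_0^*=0.05,
$$
*so that $\overline{V_P}=0.335$, $\bar\pi=443/543$ and $k_P=14$.*

*(a) Some sequential equilibrium satisfies (A2) and (A3), and has $P^*(N=\infty)=1$.*

*(b) Some sequential equilibrium satisfies (A1) and (A2), and has $P^*(N>k)=10^{-k}$ for every integer $k\ge0$.*

**Proof.** Both equilibria use four public states, and start in $S$.

| State | Normal client | Provider | Next state |
|---|---|---|---|
| $S$ | $s_C^*$ | $e_1$; delivers any quality | see below |
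| $T$ | $in$ with probability $\lambda$; always reports $1$ | $e_0$; delivers any quality | $O$ after $out$, otherwise $H$ |
| $H$ | $s_C^*$ | $e_1$; delivers only $q_1$ | $H$ |
| $O$ | $out$; always reports $1$ | $e_0$; delivers any quality | $O$ |

In $S$ and $H$, any departure of the client from $s_C^*$ leads to $O$ instead. The value of $\lambda$ and the other transitions from $S$ depend on the case.

| Case | $\lambda$ | After $q_0$ and report $0$ | After $q_1$ and report $1$ | After a rollback |
|---|---|---|---|---|
| (a) | $3/19$ | $S$ | $S$ | $T$ |
| (b) | $1$ | $S$ | $T$ | $H$ |

Appendix B verifies that these are sequential equilibria. Both satisfy (A2), by Proposition 1.

In case (a), play stays in $S$ forever. Low quality is delivered with probability $0.1$ independently in each round, so $N=\infty$ almost surely. Every $\pi_j$ equals $1$, so (A3) holds.

In case (b), both types enter and approve high quality in $S$, $T$ and $H$, so (A1) holds. The commitment type receives low quality once for each failure that precedes the first success in $S$, and once more in $T$. Thus $N>k$ exactly when the first $k$ rounds all produce low quality. $\square$

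## 6. A Bound without Monotonicity

In case (b), long runs of bad deliveries are possible but unlikely. This is a general fact, because inequality (1) was derived without (A3).

**Theorem 2.** *In every Nash equilibrium satisfying (A1) and (A2),*
$$E^*\big[\bar\pi^{-N}\big]\le 1/\mu_0^*. \tag{2}$$
*In particular, $E^*[N]\le\ln\mu_0^*/\ln\bar\pi$, and $P^*(N>k_P+m)<\bar\pi^{\,m}$ for every integer $m\ge0$. Moreover, $P^*(N\le k_P)=1$ in each of the following cases:*

*(i) $N$ is almost surely constant under $P^*$;*

*(ii) each $\pi_j$ depends only on $j$;*

*(iii) $k_P\le1$.*

**Proof.** Let $\mu_j=\mu_0^*/(\pi_1\cdots\pi_{j-1})$ be the posterior after $j-1$ exposed tests. If no further test occurs, put $y_j=0$. Otherwise, since $1-\pi_i/\bar\pi\le1-\pi_i$, inequality (1) gives
$$
0\le y_j\le E\Big[\sum_{i\ge j}(1-\pi_i)\,\Big|\,h_j\Big]=P(\text{some test is unexposed}\mid h_j)\le1-\mu_j .
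$$
So $Z_j=(1-y_j)/\mu_j$ lies in $[1,1/\mu_j]$, and equals $1/\mu_j$ when there is no test $j$.

By (A1), play from an exposed test until the next test has the same law for every type. Splitting off the first term of (1), and using $y_{j+1}\ge0$ and $\delta,\bar\pi<1$, we get
$$
y_j\le1-\frac{\pi_j}{\bar\pi}+\pi_jE^*[y_{j+1}\mid h_j]\le1-\frac{\pi_j}{\bar\pi}\,E^*[1-y_{j+1}\mid h_j].
$$
Since $\mu_{j+1}=\mu_j/\pi_j$, this says
$$E^*[Z_{j+1}\mid h_j]\le\bar\pi Z_j. \tag{3}$$
Write $N_k=\min(N,k)$. By (3), $E^*[\bar\pi^{-N_k}Z_{N_k+1}]$ is nonincreasing in $k$. Therefore
$$E^*[\bar\pi^{-N_k}]\le E^*[Z_1]\le1/\mu_0^*,$$
and monotone convergence gives (2). Jensen's inequality gives the bound on the mean, and hence case (i). Markov's inequality gives the tail bound, because $\bar\pi^{k_P+1}<\mu_0^*$.

For (ii), suppose that test $k$ occurs with positive probability. The posteriors $\mu_1,\dots,\mu_k$ are constants. For $j\le k$, let $m_j$ be the infimum of $Z_j$ over the histories $h_j$. As $m_j\le1/\mu_j$, we have $Z_j\ge m_j$ also when testing stops after $j-1$ tests. Thus (3) gives $m_j\ge m_{j+1}/\bar\pi$ for $j<k$, and $m_k\ge1/\bar\pi$. It follows that $\bar\pi^{-k}\le m_1\le1/\mu_0^*$, so $k\le k_P$.

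For (iii), suppose that test $k=k_P+1\le2$ occurs with positive probability. Condition on a history $h_1$ compatible with this event. Then $\mu_1$ and $\mu_2$ are constants, and the preceding argument gives the contradiction $k\le k_P$. $\square$

## 7. Discussion and Future Work

In the two-type model, Theorem 2 needs only (A1). Case (ii) then covers the equilibria in which the normal client's probability of complaining depends only on the provider's current belief, since $\mu_j$ and $\pi_j$ are constants by induction.

Jurca and Faltings go on to use $k_P$ to bound the client's payoff and the share of false reports. We have not reproved those consequences. They require control of the rounds in which the provider shirks and refunds, which $N$ does not count. It would also be useful to find an equilibrium refinement, or a change to the mechanism, that guarantees (A1). Proposition 2 shows that sequential rationality is not enough.

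## 8. Conclusions

Under the premises (A1)–(A3) of the original argument, the bound $k_P$ follows from the provider's option to stop cheating, together with Bayes' rule. Under (A1) and (A2) alone, the same inequality gives an exponential moment bound, although a deterministic bound can fail. Without (A1), an honest client can be cheated infinitely often.

## Appendix A. Proof of Proposition 1

Put $\kappa=c/(\alpha u)$, which lies in $(0,1)$. We claim that the expected payoffs $(g_C,g_P)$ of the normal client and the provider in any round satisfy
$$
g_P+g_C\le\alpha u-c,\qquad g_P+\kappa\,(g_C+p)\le p. \tag{4}
$$
If the client plays $out$, these hold because $\underline{V_C}<\alpha(u-p)<\alpha u-c$ and $\kappa(u-p\rho)\le c/\alpha<p$.

If she plays $in$, let $e$ be the probability of high effort and $d$ the probability of delivery. Then $g_P\le pd-ce$ and $g_C\le\alpha eu-pd$. The left sides of (4) are thus at most $e(\alpha u-c)$ and $pd+\kappa p(1-d)$, respectively. This proves the claim.

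Being linear, (4) also holds for expected normalized continuation payoffs. If the client's payoff is at least $\underline{V_C}$, the two inequalities bound the provider's payoff by the two expressions that define $\overline{V_P}$. Applying this to the cooperative pair $(\alpha(u-p),w)$ shows that $w\le\overline{V_P}$.

After an unexposed test of positive probability, the client is certainly normal. She could play $out$ from then on, so in a Nash equilibrium her continuation payoff is at least $\underline{V_C}$. The provider's is therefore at most $\overline{V_P}$. $\square$

## Appendix B. Equilibrium Conditions for Proposition 2

**Beliefs.** The provider assigns probability $0$ to the commitment type after any departure from $s_C^*$, and otherwise applies Bayes' rule to the client's actions. These beliefs are the limits of those induced by vanishing trembles of the provider and the normal client. The belief is $0$ in $O$, and $0.05$ at the start of a round in $S$ or $T$. It is irrelevant in $H$, where both types act alike. Past effort affects neither future play nor future payoffs, so the client's beliefs about it are also irrelevant.

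In $T$ the client enters with probability $s=0.05+0.95\lambda$. This equals $0.2$ in case (a) and $1$ in case (b). The belief after entry is $0.25$ and $0.05$, respectively.

**Values.** Let $U_C$ and $U_P$ be the unnormalized values of the normal client and the provider. The pair $(U_C,U_P)$ equals $(9,2)$ in $H$ and $(7.1,0)$ in $O$.

In $T$, entering gives the client $-1+0.9\cdot9=7.1$, as does staying out. The provider gets $U_P(T)=2.8s-0.075$, which is $0.485$ in case (a) and $2.725$ in case (b).

In $S$, the expected payoffs of one round are $(0.799,\,0.15)$. The values in case (a) are therefore $(7.99,\,1.5)$. In case (b),
$$
U_C(S)=\frac{0.799+0.81\cdot7.1}{0.91}=7.197\ldots,\qquad
U_P(S)=\frac{0.15+0.81\cdot2.725}{0.91}=2.590\ldots
$$
Payoffs are bounded and discounted, so it suffices to check one-shot deviations.

**The normal client.** Playing $out$ always leads to $O$ and is worth $7.1$. Entering is worth more in $S$ and $H$, the same in $T$, and $-1+6.39<7.1$ in $O$.

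In $T$ and $O$, her report does not affect the next state, so reporting $1$ is optimal. In $S$ and $H$, a false complaint costs $\varepsilon$ and leads to a state of lowest value for her. A true complaint there is worth at least $-0.01+0.9\cdot7.19=6.461$, while withholding it is worth $0.9\cdot7.1=6.39$.

**The provider.** In $H$, $T$ and $O$, the next state does not depend on his actions, so he maximizes his current payoff. In $H$, delivering low quality loses $0.5$ and cooperation earns $0.2$, so cooperation is optimal. After entry in $T$ or $O$, delivering either quality earns at least $1-1.5\cdot0.25=0.625$, which beats a rollback. High effort earns at most $1-0.7=0.3$, so low effort is optimal there.

In $S$, his values once effort is sunk are as follows.

| Case | Deliver $q_0$ | Deliver $q_1$ | Roll back |
|---|---|---|---|
| (a) | $0.85$ | $2.35$ | $0.4365$ |
| (b) | $1.831\ldots$ | $3.4525$ | $1.8$ |

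Delivering is optimal for both qualities. Low effort yields the value of delivering $q_0$, which is less than $U_P(S)$ in both cases. Hence no deviation is profitable. $\square$

## References

Atakan, A. E., & Ekmekci, M. (2012). Reputation in long-run relationships. *Review of Economic Studies, 79*, 451–480.

Cripps, M. W., Dekel, E., & Pesendorfer, W. (2005). Reputation with equal discounting in repeated games with strictly conflicting interests. *Journal of Economic Theory, 121*, 259–272.

Cripps, M. W., & Thomas, J. P. (1997). Reputation and perfection in repeated common interest games. *Games and Economic Behavior, 18*, 141–158.

Fudenberg, D., & Levine, D. K. (1989). Reputation and equilibrium selection in games with a patient player. *Econometrica, 57*, 759–778.

Jurca, R., & Faltings, B. (2004). "CONFESS". An incentive compatible reputation mechanism for the online hotel booking industry. In *Proceedings of the IEEE Conference on E-Commerce Technology*.

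Jurca, R., & Faltings, B. (2007). Obtaining reliable feedback for sanctioning reputation mechanisms. *Journal of Artificial Intelligence Research, 29*, 391–419. arXiv:1111.0043.

Kreps, D. M., & Wilson, R. (1982). Reputation and imperfect information. *Journal of Economic Theory, 27*, 253–279.

Milgrom, P., & Roberts, J. (1982). Predation, reputation, and entry deterrence. *Journal of Economic Theory, 27*, 280–312.

Schmidt, K. M. (1993). Reputation and equilibrium characterization in repeated games with conflicting interests. *Econometrica, 61*, 325–351.
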